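\documentclass{llncs}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\suc}{\mathrm{suc}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\up}{{\uparrow}}
\newcommand{\der}{\mbox{\sl der}}
\begin{document}
\title{Deciding acceptability with term orders and one-sided interargument relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A direct termination proof for a logic program consists of an order and of
inductive interargument relations that imply the required decreases. We show that
the existence of such relations is decidable if, for each predicate, either the
smaller sides or the larger sides of the inequalities come from a given finite set.
The other sides and the number of inequalities are unrestricted, and infinite
conjunctions and disjunctions are allowed. The result holds for any given order
based on a total lexicographic path order, a total Knuth--Bendix order with
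positive weights, linear arithmetic with or without exponentiation, or polynomials
over $\{0\}\cup[1,\infty)$. For well-moded programs, the search for the path order
can be included.

The problem is not primitive recursive. It becomes undecidable if neither side is
bounded, if a linear level mapping has to be found as well, or if, for a path
order, only finite formulae are accepted.
\end{abstract}

\section{Introduction}
A direct approach to termination of logic programs has two objects to find. One is
a well-founded order in which the recursive calls decrease. The other is a family
of {\it interargument relations}, which describe the answers of the intermediate
body atoms well enough to prove these decreases.

Serebrenik and De Schreye~\cite{SDS} proposed to use general term orders for both
purposes. Their interargument relations are arbitrary disjunctions of conjunctions
of comparisons between terms built from the arguments. They verify a relation by
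checking that it is {\it inductive}, that is, a model of the clauses. To find one,
they take a required decrease and try it as the relation itself. The
constraint-based methods for linear~\cite{DDV} and polynomial~\cite{Polytool} level
mappings fix a symbolic form of the relation and solve for its coefficients. In
either case, a failure does not tell whether some larger relation would have worked.

\begin{example}
\label{ex:der}
We modify the derivative program of~\cite{SDS}, so that a first derivative may be
rearranged before it is differentiated again.
\begin{eqnarray*}
&& d(\der(u),1).\\
&& d(\der(X+Y),A+B) \leftarrow d(\der(X),A),\ d(\der(Y),B).\\
&& d(\der(X*Y),X*B+Y*A) \leftarrow d(\der(X),A),\ d(\der(Y),B).\\
&& d(\der(\der(X)),C) \leftarrow d(\der(X),A),\ r(A,B),\ d(\der(B),C).\\
&& r(X,X).\\
&& r(X*Y,B*A) \leftarrow r(X,A),\ r(Y,B).\\
&& r(X*(Y+Z),A+B) \leftarrow r(X*Y,A),\ r(X*Z,B).
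\end{eqnarray*}
Take a lexicographic path order in which $\der$ is the greatest functor, and the
relation $x_1>x_2$ for $d$. The natural candidate $x_1\geq x_2$ for $r$ is invalid,
since both $r(u*1,1*u)$ and $r(1*u,u*1)$ hold. A relation that works is
\[\bigvee\{\,t\geq x_2 \mid t\mbox{ is built from $x_1$, $+$ and $*$}\,\}.\]
It is inductive by monotonicity and the subterm property. It suffices for the
fourth clause, because $\der(X)>A$ implies $\der(X)>t(A)$ for all these $t$.
$\hfill\Box$\end{example}

In this relation the larger sides have unbounded size, while the smaller side is a
variable. We call a relation {\it one-sided\/} if all its smaller sides, or all its
larger sides, belong to a given finite set. We prove the following.
\begin{itemize}
\item For a given order, it is decidable whether one-sided inductive relations
exist that imply the required decreases (Theorem~\ref{th:main}). This covers total
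lexicographic path orders, total Knuth--Bendix orders with positive weights, linear
and exponential level mappings, and polynomial ones interpreted over
$\{0\}\cup[1,\infty)$. It applies to arbitrary constrained Horn clauses over these
domains.
\item For well-moded programs, the path order and the one-sided relations can be
found together, or shown not to exist (Corollary~\ref{cor:lpo}). The corresponding
problem for linear level mappings is undecidable (Theorem~\ref{th:limits}). This
gives a precise sense in which term orders improve on level mappings, a question
raised in~\cite{SDS}.
\end{itemize}

Without a fixed form, the existence of inequality invariants is usually
undecidable. This is known for quantifier-free linear integer
arithmetic~\cite{Shoham}, for unions of polyhedra~\cite{Fijalkow} and for convex
polyhedra~\cite{Monniaux}. Over the natural numbers, our result says that it is
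enough to bound the integer coefficients in $c_0+c_1x_1+\cdots+c_nx_n\geq0$ from
below. For polynomials, the degree of the unrestricted side need not be bounded
either.

The use of well-quasi-orders for such questions is due to Padon et
al.~\cite{Padon}. The closest results for Horn clauses are those of
Revesz~\cite{Revesz} on gap-order constraints $x\geq y+c$, and of Cathcart Burn et
al.~\cite{Limit} on predicates that are upward closed in a given quasi-order. The
last step of our proof is an argument of this kind. Our contribution is to show
that inequalities with one arbitrary side induce a well-quasi-order, and that this
order can be handled effectively. For path orders the second point is the main
difficulty. Infinite disjunctions are needed there, while the theory is undecidable
after one alternation of quantifiers~\cite{ComonTreinen}.

After the preliminaries, Section~\ref{sec:onesided} introduces one-sided relations.
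Sections~\ref{sec:num} and~\ref{sec:lpo} study them for the different orders.
Section~\ref{sec:auto} gives the decision procedure, and Section~\ref{sec:limits}
discusses its limits.

\section{Preliminaries}
\subsection{Term orderings}
A quasi-order is a {\em well-quasi-order\/} (wqo) if every infinite sequence has
elements $a_i\leq a_j$ with $i<j$. Finite products of wqos are wqos. So are the
finite subsets of a wqo, where $F\leq F'$ means that each element of $F$ is below
some element of $F'$~\cite{Higman}. A term $t$ {\em embeds\/} in $t'$ if it can be
obtained from $t'$ by repeatedly replacing a subterm by one of its arguments. Over
finitely many functors and variables, embedding is a wqo~\cite{Higman,Kruskal}. If
all operations are monotone and never smaller than their arguments, and $t$ embeds
in $t'$, then the value of $t$ is at most that of $t'$.

Let $\Sigma$ be a finite signature with a constant and a total precedence. The
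{\em key\/} of a ground term $f(a_1,\ldots,a_m)$ is the sequence
$(f,a_1,\ldots,a_m)$. Keys are compared lexicographically. The {\em lexicographic
path order\/} is defined recursively:
\begin{equation}
\label{eq:lpo}
\begin{array}{ll}
a>b\quad\mbox{iff}\quad & \mbox{some argument of $a$ is $\geq b$, or}\\
& \mbox{$a$ has the greater key and exceeds every argument of $b$.}
\end{array}
\end{equation}
It is a well-order on ground terms, is strictly monotone, and has the subterm
property. A Knuth--Bendix order compares weights first and keys second, and has the
same properties~\cite{Dershowitz}.

\begin{definition}
The {\em standard algebras\/} are the following totally ordered sets $\mathcal A$,
each with a finite set $\Sigma$ of operations.
\begin{description}
\item[LIN] The natural numbers with $0,1,+$.
\item[EXP] The natural numbers with $0,1,+$ and $x\mapsto2^x$.
\item[POL] The real algebraic numbers in $\{0\}\cup[1,\infty)$ with $0,1,+,\times$.
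\item[KBO] The ground terms over $\Sigma$, under a Knuth--Bendix order with a total
precedence and positive integer weights.
\item[LPO] The ground terms over $\Sigma$, under the order~(\ref{eq:lpo}).
\end{description}
\end{definition}

In the three numerical algebras, {\em definable\/} means first-order definable. In
the two term algebras, a relation is {\em definable\/} if both it and its complement
are defined by existential formulae over $\Sigma$, $>$ and $=$. A total function is
definable if its graph is; an existential formula for the graph suffices.
Definability is effectively preserved by Boolean operations, composition and
definition by cases. The elements of $\mathcal A$ can be enumerated, each with a
definition. We use the following known results.

\begin{proposition}
\label{pr:dec}
Emptiness of a definable relation is decidable in LIN and
EXP~{\rm\cite{Semenov}}, POL~{\rm\cite{Tarski}}, KBO~{\rm\cite{KV}} and
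LPO~{\rm\cite{Comon}}.
\end{proposition}

By~\cite{Tarski}, a sentence is true in POL exactly when it is true over all reals
in $\{0\}\cup[1,\infty)$. Over the natural numbers with multiplication,
Proposition~\ref{pr:dec} would fail.

\subsection{Logic programs}
We use the notation of~\cite{Apt,SDS}. Programs are finite and definite, and their
language has a constant. We write $p\simeq q$ if $p$ and $q$ are mutually recursive.
For a set $S$ of atomic queries, $\mbox{\sl Call}(P,S)$ is the set of atoms selected
in their LD-derivations.

A {\em definable order for $P$\/} over $\mathcal A$ consists of a definable function
$[f]:\mathcal A^m\to\mathcal A$ for each functor $f/m$ of $P$, a definable function
$\mu_p:\mathcal A^n\to\mathcal A^r$ for each predicate $p/n$, and a definable
well-founded order $\succ$ on $\mathcal A^r$. It is {\em rigid\/} on an atom if
$\mu_p([\bar t\,])$ is the same for all its ground instances $p(\bar t\,)$. The
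functions $[f]$ and $\mu_p$ may ignore arguments. Linear level mappings are
definable in LIN, and the exponential one of~\cite[Example~1]{SDS} in EXP.
Polynomial ones with natural coefficients are definable in POL, with $a\succ b$
meaning $a\geq b+1$.

\begin{definition}
A {\em certificate\/} for $P$ and a definable order is a family of relations
$R_p\subseteq\mathcal A^n$, one for each $p/n$, such that for every clause
$p_0(\bar t_0)\leftarrow p_1(\bar t_1),\ldots,p_m(\bar t_m)$ and all values of its
variables in $\mathcal A$:
\begin{description}
\item[(M)] if $[\bar t_j]\in R_{p_j}$ for $1\leq j\leq m$, then
$[\bar t_0]\in R_{p_0}$;
\item[(D)] if $i\geq1$, $p_i\simeq p_0$ and $[\bar t_j]\in R_{p_j}$ for $1\leq j<i$,
then $\mu_{p_0}([\bar t_0])\succ\mu_{p_i}([\bar t_i])$.
\end{description}
\end{definition}

This is rigid term-acceptability, with validity established by the model check (M).
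We repeat its soundness proof in the present notation.

\begin{proposition}[see \cite{SDS}]
\label{pr:sound}
If $P$ has a certificate for an order that is rigid on $\mbox{\sl Call}(P,S)$, then
all queries in $S$ LD-terminate.
\end{proposition}
\begin{proof}
An infinite derivation contains calls $A_0,A_1,\ldots$ with mutually recursive
predicates, each a direct descendant of the previous one. Thus
$A_{k+1}=B_i\theta\sigma$, where $\theta$ unifies $A_k$ with the head of a clause
$H\leftarrow B_1,\ldots,B_m$ and $\sigma$ is a computed answer for
$(B_1,\ldots,B_{i-1})\theta$. Apply $\theta\sigma$ to the clause and ground it. The
first $i-1$ body atoms are then in the least Herbrand model, so by (M) their values
satisfy their relations. By (D) and rigidity, the measure of $A_k$ exceeds that of
$A_{k+1}$. This contradicts well-foundedness. \qed
\end{proof}

\section{One-sided interargument relations}
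\label{sec:onesided}
Fix a standard algebra and variables $x_1,\ldots,x_n$. Fix also a finite set $W$ of
$\Sigma$-terms in these variables, containing the variables and the constants. A
typical choice is the set of terms with at most $k$ symbols, for some $k\geq1$.

\begin{definition}
Let $w\in W$ and let $t$ be any $\Sigma$-term in $x_1,\ldots,x_n$. Then $t>w$ and
$t\geq w$ are {\em upper constraints}. Their negations $w\geq t$ and $w>t$ are
{\em lower constraints}. An {\em upper (lower) relation\/} is a subset of
$\mathcal A^n$ defined by a disjunction of conjunctions of upper (lower)
constraints; the disjunction and the conjunctions may be infinite. A relation is
{\em one-sided\/} if it is upper or lower. It is {\em finitary\/} if the formula can
be chosen finite.
\end{definition}

Comparisons between members of $W$ are both upper and lower. Hence every finite
combination of inequalities is one-sided for a large enough $W$.

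\begin{definition}
For $\bar a,\bar b\in\mathcal A^n$, write $\bar a\sqsubseteq\bar b$ if every upper
constraint that fails at $\bar a$ also fails at $\bar b$. The {\em cone\/} of
$\bar a$ is $\up\bar a=\{\bar b\mid\bar a\sqsubseteq\bar b\}$.
\end{definition}

\begin{lemma}
\label{le:closed}
The upper relations are exactly the sets that are downward closed under
$\sqsubseteq$. The lower relations are exactly the upward closed sets.
\end{lemma}
\begin{proof}
An upper constraint defines a downward closed set, and unions and intersections
preserve this property. Conversely, $\{\bar a\mid\bar a\sqsubseteq\bar b\}$ is
defined by the conjunction of the upper constraints true at $\bar b$, and a downward
closed set is a union of such sets. The second claim is dual. \qed
\end{proof}

\begin{definition}
The algebra is {\em tame\/} if $\sqsubseteq$ is a wqo for all $n$ and $W$, and a
definition of $\up\bar a$ can be computed from $W$ and $\bar a$.
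\end{definition}

\begin{lemma}
\label{le:basis}
In a tame algebra, every lower relation is a finite union of cones, and every upper
relation is the complement of such a union.
\end{lemma}
\begin{proof}
In an upward closed set, keep choosing tuples outside the cones of those chosen
before. Since $\sqsubseteq$ is a wqo, this stops. Now apply Lemma~\ref{le:closed}.
\qed
\end{proof}

The next two sections show that all standard algebras are tame.

\section{The results for level mappings and weights}
\label{sec:num}
\begin{theorem}
\label{th:num}
LIN, EXP, POL and KBO are tame. In these algebras every one-sided relation is
finitary.
\end{theorem}
\begin{proof}
Divide $\mathcal A^n$ into finitely many classes, according to the way a tuple
orders the terms of $W$. Each class is defined by a finite conjunction of
constraints that are both upper and lower. So $\up\bar a$ lies within the class of
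$\bar a$. Fix a class $C$.

In the numerical algebras, $C$ determines which variables equal $0$, which equal
$1$, and which exceed $1$. Replace the first two kinds by their values, and simplify
by $0+t=t+0=t$, $0\times t=t\times0=0$, $1\times t=t\times1=t$ and $2^0=1$. Every
term is then equal on $C$ to $0$ or to a {\em reduced\/} term: one built from $1$
and the remaining variables, in which no factor of a product is the term $1$.
Constraints with $t=0$ have a fixed truth value on $C$. In KBO, call every term
reduced. We make two observations.

(i) If a reduced $t$ embeds in a reduced $t'$, then $t(\bar b)\leq t'(\bar b)$ for
all $\bar b\in C$. For KBO this is immediate. In the numerical algebras all values
involved are at least $1$. On such values the operations are monotone and never
smaller than their arguments.

(ii) For $\bar a\in C$ and $w\in W$, the reduced $t$ with $t(\bar a)\leq w(\bar a)$
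form a finite set, which can be computed. In KBO the size of such a $t$ is at most
the weight of $w(\bar a)$. In the numerical algebras, let $1+\delta$ be the minimum
of $2$ and those $a_i$ that exceed $1$. Every reduced term other than $1$ has value
at least $1+\delta$. Hence a compound reduced term exceeds each of its arguments by
at least $\delta$. The depth of $t$ is therefore at most $w(\bar a)/\delta$.

Let $F(\bar a)$ be the set of upper constraints with a reduced $t$ that fail at
$\bar a$. By (ii) it is finite and computable. Moreover,
\[\up\bar a=\{\bar b\in C\mid\mbox{all constraints in $F(\bar a)$ fail at $\bar b$}\}.\]
So each cone is defined by a computable finite conjunction of lower constraints.

Now take an infinite sequence $\bar a_1,\bar a_2,\ldots$, which we may assume to lie
in one class. Put one constraint below another if they have the same $w$ and the
same inequality sign, and the term $t$ of the first embeds in that of the second.
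This is a wqo. Hence there are $i<j$ such that each member of $F(\bar a_i)$ is below
a member of $F(\bar a_j)$. By (i), each member of $F(\bar a_i)$ fails at $\bar a_j$.
Thus $\bar a_i\sqsubseteq\bar a_j$, and the algebra is tame. The last claim follows
from Lemma~\ref{le:basis} and the form of the cones. \qed
\end{proof}

\section{The results for the lexicographic path order}
\label{sec:lpo}
Observation (ii) fails for path orders, since a term may have infinitely many
predecessors. We will show that the terms below a given value form a regular
language, and that the supremum of a regular language is a definable function of
its variables. The operations that we use for this are monotone, so that the
embedding argument can be applied to them. The reading of functors as functions on
ordinals, which guides the construction, is classical~\cite{DO}.

Let $T$ be the set of ground terms. If $\Sigma$ has only constants, there are
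finitely many tuples and constraints, and tameness is trivial. So assume that it has
another functor. Then $T$ has no greatest element. Its least element, denoted $0$,
is the least constant. We write $\suc(a)$ for the least term above $a$. A
{\em limit\/} is a term that is neither $0$ nor a successor.

\subsection{Successors}
The following description of successors is known from constraint
solving~\cite{Comon,Nieuwenhuis}. We include a proof of the form that we need.

\begin{lemma}
\label{le:suc}
The function $\suc$ and the set of limits are definable.
\end{lemma}
\begin{proof}
Let $g$ be the least non-constant functor, and put $a^+=g(0,\ldots,0,a)$. Call a
constant {\em low\/} if it is $0$ or precedes $g$. If there are $e$ low constants,
they are the $e$ least terms. By~(\ref{eq:lpo}),
\begin{equation}
\label{eq:plus}
b<a^+\ \mbox{ implies that $b\leq a$, or $b$ is low, or $b=z^+$ with $z<a$.}
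\end{equation}
Let $N$ be the closure of the low constants under $a\mapsto a^+$. By induction
and~(\ref{eq:plus}), each element of $N$ has finitely many predecessors, all in $N$.
So $N$ is an initial segment of type $\omega$. The map $a\mapsto a^+$ is an
increasing bijection from $N$ onto $N$ without its $e$ least elements. Hence $a^+$
is the $e$-th successor of $a$ for $a\in N$.

For $a\notin N$ we have $a^+=\suc(a)$. Otherwise take the least counterexample, and
$a<b<a^+$. By~(\ref{eq:plus}), $b=z^+$ with $z<a$, and $z\notin N$ since
$b\notin N$. Then $b=\suc(z)\leq a$, a contradiction.

Thus the limits are the terms that are neither low nor of the form $z^+$. This is a
definable condition on the root and the arguments. Also, $a\notin N$ iff $a\geq z$
for some limit $z$. Finally, $b=\suc(a)$ iff either $a\notin N$ and $b=a^+$, or
there is a chain $a<b=b_1<\cdots<b_e=a^+$. This condition is existential. \qed
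\end{proof}

\subsection{Cuts}
A {\em cut\/} is a non-empty initial segment of $T$. We identify the cut
$\{b\mid b<x\}$ with the term $x>0$. The only other cut is $T$ itself, which in
formulae is coded by the unused term $0$. Membership, inclusion and union of cuts
are definable. The cut $\suc(c)$ has the greatest element $c$, and a limit has none.

\begin{definition}
Let $f$ have arity $m\geq1$, and let $0\leq j<m$. For cuts $X_1,\ldots,X_m$ put
\[f[X_1,\ldots,X_m]=\{b\mid b\leq f(a_1,\ldots,a_m)\mbox{ for some }a_i\in X_i\}.\]
A cut $X$ is {\em $(f;X_1,\ldots,X_j)$-closed\/} if
$f[X_1,\ldots,X_j,X,\ldots,X]\subseteq X$. The least such cut that contains
$X_1,\ldots,X_j$ and a further cut $Y$ is denoted $\cl_{f,j}(X_1,\ldots,X_j;Y)$.
\end{definition}

The least cut exists, since $T$ is closed and cuts are well-ordered. The operations
$\cup$, $f[\cdot]$ and $\cl_{f,j}$ are monotone, and their values contain their
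arguments. Our aim is to show that they are definable. The first step removes the
quantification over the elements of $X$ from the notion of closedness.

\begin{lemma}
\label{le:key}
Let $x=h(z_1,\ldots,z_l)$ be a cut containing $X_1,\ldots,X_j$. It is
$(f;X_1,\ldots,X_j)$-closed iff
\begin{equation}
\label{eq:key}
\begin{array}{l}
\mbox{$h$ is above $f$ in the precedence, or}\\
\mbox{$h=f$ and $(z_1,\ldots,z_j)>_{\rm lex}\bar a$ for all
$\bar a\in X_1\times\cdots\times X_j$.}
\end{array}
\end{equation}
\end{lemma}
\begin{proof}
Suppose~(\ref{eq:key}) holds, $\bar a\in X_1\times\cdots\times X_j$, and the terms
$\bar y$ are below $x$. Then $x$ has a greater key than $f(\bar a,\bar y)$ and
exceeds its arguments. So $x>f(\bar a,\bar y)$.

Conversely, let $x$ be closed. It has no greatest element, because
$y<f(\bar a,y,\ldots,y)$. So some $y<x$ exceeds all $z_i$. If~(\ref{eq:key}) fails,
then for a suitable $\bar a$ the term $f(\bar a,y,\ldots,y)$ has a greater key than
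$x$. It also exceeds all $z_i$. Hence it exceeds $x$, contradicting closedness. \qed
\end{proof}

\begin{lemma}
\label{le:next}
Let $h$ have arity $m\geq1$, and let $\bar u$ range over $T^{m-1}$. The following
functions are definable:
\begin{enumerate}
\item $\sigma_h(\bar u,z)=\sup\{h(\bar u,y)\mid y<z\}$ for limits $z$ (and $0$ for
other $z$);
\item $\nxt_h(\bar u,v)$, the least term of the form $h(\bar u,z)$ above $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\varphi(y)=h(\bar u,y)$.

1. Let $z$ be a limit and $\sigma=\sigma_h(\bar u,z)$. Then
$z\leq\sigma\leq\varphi(z)$, and $\sigma$ exceeds all $u_i$. Suppose that
$z<\sigma<\varphi(z)$. By~(\ref{eq:lpo}), $\sigma$ has a smaller key than
$\varphi(z)$. Since $z$ is a limit, $\sigma$ has a smaller key than $\varphi(y)$ for
all large enough $y<z$. For large enough $y<z$, the term $\varphi(y)$ also exceeds
the arguments of $\sigma$, because they are below the supremum. Then
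$\varphi(y)>\sigma$, which is impossible.

So $\sigma$ is $z$ or $\varphi(z)$. It is $z$ iff $z$ exceeds all $u_i$ and is
$(h;\suc(u_1),\ldots,\suc(u_{m-1}))$-closed. By Lemma~\ref{le:key}, closedness here
means that the root of $z$ is above $h$, or that it is $h$ and the first $m-1$
arguments of $z$ lexicographically exceed $\bar u$. This is definable.

2. The function is total, since $\varphi(v)>v$. Its value is $\varphi(z)$ iff
$\varphi(z)>v$ and one of the following holds: $z=0$; or $z=\suc(y)$ and
$\varphi(y)\leq v$; or $z$ is a limit and $\sigma_h(\bar u,z)\leq v$. By
Lemma~\ref{le:suc} and part~1, this gives an existential formula for the graph. \qed
\end{proof}

\begin{lemma}
\label{le:ops}
The operations $\cl_{f,j}$ and $f[\cdot]$ are definable.
\end{lemma}
\begin{proof}
If an argument is $T$, so is the value. Assume that no argument is $T$. Let $m$ be
the arity of $f$. Whenever $X_l$ is not a limit, write $X_l=\suc(c_l)$.

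Consider $\cl_{f,j}(X_1,\ldots,X_j;Y)$. Let $v$ be the greatest argument, and $K$
the set of terms satisfying~(\ref{eq:key}). By Lemma~\ref{le:key}, the value is the
least element of $K$ that is $\geq v$, or $T$ if there is none. For $h$ of arity
$l\geq1$ put
\[K(h,\bar u)=\{h(z_1,\ldots,z_l)\mid(z_1,\ldots,z_{l-1})\geq_{\rm lex}\bar u\}.\]
Then $K$ is the union of the following sets:
\begin{itemize}
\item the set of constants above $f$;
\item $K(h,(0,\ldots,0))$, for each non-constant $h$ above $f$;
\item if $j\geq1$, the set $K(f,(c_1,\ldots,c_{i-1},X_i,0,\ldots,0))$, where $i$ is
the first index for which $X_i$ is a limit, and $i=j$ if there is none.
\end{itemize}
In particular the condition $v\in K$ is definable, and if it holds the value is $v$.
Otherwise we need the least element above $v$ in each listed $K(h,\bar u)$. We claim
that it is $\nxt_h(\bar u,v)$. Note that all components of $\bar u$ are $\leq v$. If
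$x\in K(h,\bar u)$ is above $v$ and is not of the form $h(\bar u,z)$, then $x$ has a
greater key than $h(\bar u,v)$ and exceeds its arguments. Hence
$x>h(\bar u,v)\geq\nxt_h(\bar u,v)$, which proves the claim. The value is thus the
minimum of finitely many definable candidates, or $T$ if there is no candidate.

Now consider $Z=f[X_1,\ldots,X_m]$. If no $X_i$ is a limit, then
$Z=\suc(f(c_1,\ldots,c_m))$. Otherwise let $X_i$ be the first limit, and
$\bar c=(c_1,\ldots,c_{i-1})$. If $i=m$, then $Z=\sigma_f(\bar c,X_m)$. If $i<m$, we
claim that
\[Z=\cl_{f,i}(X_1,\ldots,X_i;\,X_{i+1}\cup\cdots\cup X_m).\]
The right-hand side clearly contains $Z$, and $Z$ contains every $X_l$. It remains
to see that $Z$ is $(f;X_1,\ldots,X_i)$-closed. Take
$\bar a\in X_1\times\cdots\times X_i$ and terms $\bar y$ in $Z$. By monotonicity,
all of $\bar y$ are at most a single term $f(\bar c,z,\bar e)$ with
$a_i\leq z\in X_i$ and $\bar e\in X_{i+1}\times\cdots\times X_m$. Since $X_i$ is a
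limit, $f(\bar c,\suc(z),\bar e)$ belongs to $Z$. This term has a greater key than
$f(\bar a,\bar y)$ and exceeds its arguments. So $f(\bar a,\bar y)\in Z$. \qed
\end{proof}

\subsection{Regular sets of bounds}
A {\em bound expression\/} is built from $x_1,\ldots,x_n$ and the constants of
$\Sigma$ by the finitely many operations $\cup$, $f[\cdot]$ and $\cl_{f,j}$. Its
value at $\bar b\in T^n$ is a cut: the variable $x_i$ denotes $\suc(b_i)$, and a
constant $c$ denotes $\suc(c)$. By Lemma~\ref{le:ops}, the value is a definable
function of $\bar b$.

\begin{lemma}
\label{le:expr}
From a non-empty regular tree language $L$ of terms in $x_1,\ldots,x_n$ one can
compute a bound expression $E$ such that, for all $\bar b\in T^n$,
\[E(\bar b)=\{a\mid a\leq t(\bar b)\mbox{ for some }t\in L\}.\]
\end{lemma}
\begin{proof}
Take a grammar with productions of the forms $q\to x_i$, $q\to c$ and
$q\to f(q_1,\ldots,q_m)$, in which every nonterminal generates some term, and $L$ is
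the union of the languages of some nonterminals. Fix $\bar b$. Let $X_q$ be the
least cut containing the values at $\bar b$ of the terms generated by $q$. By
monotonicity, $X_q$ is the union of the cuts $\suc(b_i)$, $\suc(c)$ and
$f[X_{q_1},\ldots,X_{q_m}]$ given by the productions of $q$. In particular
$X_q\supseteq X_{q'}$ whenever $q'$ occurs in a production of $q$. So all members of
a strongly connected component $Q$ of the grammar have the same cut $X$. We
construct an expression for $X$, assuming that the lower components are done.

Call a production of $Q$ {\em recursive\/} if its right-hand side contains a member
of $Q$. At least one production of $Q$ is not recursive. Let $Y$ be the union of the
cuts of the non-recursive productions, and of all $X_{q'}$ such that $q'\notin Q$
occurs in a production of $Q$. We have an expression for $Y$, and $Y\subseteq X$. If
no production is recursive, then $X=Y$.

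Otherwise, consider a recursive production $q\to f(q_1,\ldots,q_m)$, and let
$q_{j+1}$ be its first argument in $Q$. We show that $X$ is
$(f;X_{q_1},\ldots,X_{q_j})$-closed. By the subterm property, $X$ has no greatest
element. Given $a_i\in X_{q_i}$ for $i\leq j$ and terms $\bar y$ in $X$, choose
$z\in X$ above all of $\bar y$. Choose any
$\bar e\in X_{q_{j+2}}\times\cdots\times X_{q_m}$. Then $f(\bar a,z,\bar e)$ belongs
to $X$, and it exceeds $f(\bar a,\bar y)$ by~(\ref{eq:lpo}).

Conversely, let a cut contain $Y$ and satisfy the closure requirements of all
recursive productions. By induction on derivations, it contains the value of every
term generated from $Q$. So $X$ is the least such cut.

For cuts other than $T$ that contain $Y$, Lemma~\ref{le:key} expresses each
requirement as membership of the key in an upward closed set of keys. Keys are
totally ordered, so these sets are nested. Hence one of the requirements implies all
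the others, and
\[X=\bigcup\cl_{f,j}(X_{q_1},\ldots,X_{q_j};Y),\]
where the union ranges over the recursive productions. Which requirement is the
strongest may depend on $\bar b$, but the expression does not. \qed
\end{proof}

\begin{lemma}
\label{le:reg}
For $\bar a\in T^n$ and $c\in T$, the sets $\{t\mid t(\bar a)<c\}$ and
$\{t\mid t(\bar a)\leq c\}$ are effectively regular.
\end{lemma}
\begin{proof}
For each subterm $d=f(d_1,\ldots,d_m)$ of $c$, take a nonterminal $N_d$ with the
productions
\[N_d\to d_i\ \mid\ N_{d_i}\ \mid\ g(N_d,\ldots,N_d)\ \mid\
f(d_1,\ldots,d_{i-1},N_{d_i},N_d,\ldots,N_d),\]
for $1\leq i\leq m$ and all $g$ preceding $f$. These are the cases
of~(\ref{eq:lpo}), so $N_d$ generates the ground terms below $d$. Thus
$\{b\mid b<c\}$ and $\{b\mid b\leq c\}$ are regular. In a complete deterministic
bottom-up automaton for either set, assign to $x_i$ the state reached on $a_i$. \qed
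\end{proof}

\begin{theorem}
\label{th:lpo}
LPO is tame for every finite signature and total precedence. The definitions of the
cones are computable uniformly in both.
\end{theorem}
\begin{proof}
Given $\bar a$ and $w\in W$, the constraint $t>w$ fails at $\bar a$ iff
$t(\bar a)\leq w(\bar a)$, and $t\geq w$ fails iff $t(\bar a)<w(\bar a)$. By
Lemmas~\ref{le:reg} and~\ref{le:expr}, we can compute bound expressions
$E^{\leq}_{\bar a,w}$ and $E^{<}_{\bar a,w}$ for these two sets of terms $t$. If a
set is empty, we omit its expression and its condition below. Then
$\bar a\sqsubseteq\bar b$ iff, for all $w\in W$,
\begin{equation}
\label{eq:cone}
\suc(w(\bar b))\notin E^{\leq}_{\bar a,w}(\bar b)\quad\mbox{and}\quad
w(\bar b)\notin E^{<}_{\bar a,w}(\bar b).
\end{equation}
This is a definable condition on $\bar b$, and all the constructions above are
effective.

Take an infinite sequence $\bar a_1,\bar a_2,\ldots$. We may assume that the same
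expressions are omitted for all its members. Bound expressions are terms over a
finite signature. So there are $i<j$ such that each expression of $\bar a_i$ embeds
in the corresponding expression of $\bar a_j$. At every $\bar b$, the value of the
former is then contained in that of the latter. Condition~(\ref{eq:cone}) holds for
$\bar a=\bar b=\bar a_j$. Hence it holds for $\bar a=\bar a_i$ and
$\bar b=\bar a_j$, that is, $\bar a_i\sqsubseteq\bar a_j$. \qed
\end{proof}

\section{Automation of the approach}
\label{sec:auto}
A {\em Horn problem\/} over $\mathcal A$ is a finite set of implications
\[\varphi(\bar y)\wedge R_{p_1}(\bar y_1)\wedge\cdots\wedge R_{p_m}(\bar y_m)
\ \Rightarrow\ H\]
in unknown relations $R_p$. Here $\varphi$ is definable, the $\bar y_i$ are tuples
of variables from $\bar y$, and $H$ is either $R_{p_0}(\bar y_0)$ or {\sl false}. In
the first case the implication is a {\em rule}, and in the second a {\em goal}. A
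solution must satisfy all implications for all values of $\bar y$. Conditions (M)
become rules once the values $[\bar t_j]$ are named by new variables. Conditions (D)
become goals, with the negated decrease as part of $\varphi$.

\begin{theorem}
\label{th:main}
Let a Horn problem over a standard algebra be given, together with a finite set
$W_p$ as in Section~\ref{sec:onesided} for each unknown $R_p$. It is decidable
whether there is a solution in which each $R_p$ is one-sided with respect to $W_p$.
If there is one, definitions of such relations can be computed. In LIN, EXP, POL and
KBO they are finitary.

In particular, for a given program, definable order and sets $W_p$, the existence of
a one-sided certificate is decidable.
\end{theorem}
\begin{proof}
The algebra is tame by Theorems~\ref{th:num} and~\ref{th:lpo}. There are finitely
many ways to declare each unknown upper or lower, so fix one. We run two searches in
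parallel.

The first search enumerates families in which each lower relation is a finite union
of cones, and each upper relation is the complement of one. These relations are
definable. Hence the set of counterexamples to each implication is definable, and
Proposition~\ref{pr:dec} tells whether the family is a solution. By
Lemma~\ref{le:basis}, this search succeeds iff a solution of the declared kind
exists.

For the second search, let $(M_p)$ be the least family that satisfies the rules and
in which each $M_p$ is downward or upward closed under $\sqsubseteq$, as declared.
Each member of $M_p$ is obtained by finitely many applications of rules and closure
steps. Both kinds of step are decidable on given elements, the latter because cones
are computable. So $(M_p)$ can be enumerated, and we look for a violation of a goal
by its members. By Lemma~\ref{le:closed}, every solution of the declared kind
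contains $(M_p)$, so a violation excludes all such solutions. If there is no
violation, then by the same lemma $(M_p)$ is itself such a solution.

Thus exactly one of the searches succeeds. \qed
\end{proof}

The order need not be given if it comes from a finite family. For a moded program,
define a {\em path order for $P$\/} by the following choices. For each functor,
choose a list of distinct argument positions, ignoring the others, or one argument
to which the functor collapses. Choose a total precedence on the resulting
signature. For each predicate $p$, choose a list of distinct input positions. Let
$\mu_p$ be the list of these arguments, padded with $0$ to a common length, and let
$\succ$ be the lexicographic extension of~(\ref{eq:lpo}).

\begin{corollary}
\label{cor:lpo}
Given a well-moded program $P$ and $k\geq1$, it is decidable whether some path order
for $P$ has a one-sided certificate, where each $W_p$ consists of the terms with at
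most $k$ symbols. If so, the order and the certificate can be computed, and all
well-moded atomic queries LD-terminate.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} to each of the finitely many path orders. The input
arguments of all calls are ground~\cite{Apt}. Hence the order is rigid on the call
set, and Proposition~\ref{pr:sound} applies. \qed
\end{proof}

With the first arguments of $d$ and $r$ as inputs, the procedure succeeds on
Example~\ref{ex:der} for $k=1$.

\section{Limits of the approach}
\label{sec:limits}
A {\em reset machine\/} has finitely many states and $n$ counters, initially zero.
Each transition increments a counter, decrements a positive counter, or resets a
counter to zero. The machine may be nondeterministic. Whether a given state is
reachable cannot be decided in primitive recursive time~\cite{Schnoebelen}. Whether
the machine is {\em bounded}, that is, has finitely many reachable configurations,
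is undecidable~\cite{DFS}. The second part of the next theorem uses the standard
argument for invariants (compare~\cite{Padon,Shoham}).

\begin{theorem}
\label{th:limits}
Let each $W_p$ consist of the variables and the constants.
\begin{enumerate}
\item In LIN and in LPO, the existence of a one-sided certificate for a given order
cannot be decided in primitive recursive time.
\item In LIN and in LPO, the existence of a certificate for a given order is
undecidable if upper and lower constraints may be mixed in one relation, or if
neither side is bounded.
\item In LPO with precedence $0<s<f$, where $s$ and $f$ are unary, the existence of
a finitary one-sided certificate for a given order is undecidable.
\item In LIN with a fixed norm, it is undecidable whether some linear level mapping
with natural coefficients has a one-sided certificate.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a machine with initial state $q_0$, use a predicate $q(K,Y,X_1,\ldots,X_n)$
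for each state $q$. The argument $K$ counts steps, and a counter value $c$ is stored
as $s^c(Y)$. Take the clauses
\[q_0(0,Y,Y,\ldots,Y).\qquad \mbox{\sl ge}(Y,Y).\qquad
\mbox{\sl ge}(s(X),Y)\leftarrow\mbox{\sl ge}(X,Y).\]
For an increment, decrement or reset of counter $i$, leading from $q$ to $q'$, add
respectively
\begin{eqnarray*}
&& q'(s(K),Y,\ldots,s(X_i),\ldots)\leftarrow q(K,Y,\ldots,X_i,\ldots).\\
&& q'(s(K),Y,\ldots,X_i,\ldots)\leftarrow q(K,Y,\ldots,s(X_i),\ldots),\
\mbox{\sl ge}(X_i,Y).\\
&& q'(s(K),Y,\ldots,Y,\ldots)\leftarrow q(K,Y,\ldots,X_i,\ldots).
\end{eqnarray*}
In LPO functors denote themselves. In LIN let $[0]=0$ and $[s](x)=x+1$. Unless
stated otherwise, atoms are compared by their first argument. Then (D) holds for
these clauses with any relations.

If $(q,\bar c)$ is reachable in $j$ steps, then every family satisfying (M) has
\begin{equation}
\label{eq:reach}
(s^j(0),y,s^{c_1}(y),\ldots,s^{c_n}(y))\in R_q\quad\mbox{for all $y$.}
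\end{equation}
On the other hand, (M) is satisfied by $x_1\geq x_2$ for {\sl ge}, together with the
upper relations
\begin{equation}
\label{eq:inv}
R_q(k,y,\bar x):\qquad
\bigvee_{(q,\bar c)\ {\rm reachable}}\ \bigwedge_{i}\ s^{c_i}(y)\geq x_i .
\end{equation}
Only the decrement needs a comment. From $s^{c_i}(y)\geq s(x_i)$ and $x_i\geq y$ we
get $c_i\geq1$ and $s^{c_i-1}(y)\geq x_i$.

\smallskip
1. For a chosen state $q$, add $m(K)\leftarrow q(K,0,\bar X),\,m(K)$. If $q$ is
reachable, then (D) fails by~(\ref{eq:reach}). Otherwise the relation $R_q$
in~(\ref{eq:inv}) is empty, and we have a certificate. Here and below $R_m$ is the
full relation.

\smallskip
2. Use a deterministic counter machine with zero tests. A zero test is translated by
$q'(s(K),Y,\ldots,Y,\ldots)\leftarrow q(K,Y,\ldots,Y,\ldots)$. Add the clause of
part~1 for the rejecting state. If the machine rejects, there is no certificate. If
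it accepts, then~(\ref{eq:inv}) with $=$ in place of $\geq$ is a finite formula and
gives a certificate. Acceptance and rejection are recursively inseparable.

\smallskip
3. For all $q$ and $i$, add
\[m(K,f(s(V)))\leftarrow q(K,f(V),\bar X),\ m(K,X_i),\]
and compare $m$-atoms by their second argument. Since $f(s(v))>s^c(f(v))$ for all
$c$, the relations~(\ref{eq:inv}) give a certificate. It is finitary if the machine
is bounded.

Suppose that the machine is unbounded and that a finitary one-sided certificate
exists. Let $\ell$ exceed the size of all terms in it. Take a reachable
$(q,\bar c)$ with some $c_i>n\ell$. Then there is $h\geq0$ such that each $c_i$ is
either $\leq h$ or $>h+\ell$, and the second case occurs. Put $v=f^\ell(0)$,
$y=f(v)$ and $y'=f(s(v))$. Let $\bar a$ be the tuple~(\ref{eq:reach}). Obtain
$\bar b$ from it by replacing $s^{c_i}(y)$ with $s^{c_i}(y')$ whenever $c_i>h$.

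We claim that each constraint of the certificate, comparing $t$ with $w$, has the
same truth value at $\bar a$ and $\bar b$. By induction from~(\ref{eq:lpo}), a
ground term with more occurrences of $f$ is greater. Call a side {\em high\/} if it
contains a variable other than the step counter. At both tuples, a high side has at
least $\ell+1$ occurrences of $f$, and any other side has fewer than $\ell$. So the
claim holds if exactly one side is high. If neither is, both values are unchanged.
Let both be high, so that $w$ is a variable. If $t$ contains $f$, then $t>w$ at both
tuples. Otherwise $t=s^e(z)$ for a variable $z$, with $e<\ell$. If the values of $z$
and $w$ were both replaced, or both kept, the comparison depends only on the
exponents of $s$. If exactly one was replaced, its side is the greater at both
tuples: at $\bar a$ because of the gap after $h$, and at $\bar b$ because
$y'>s^c(y)$ for all $c$. This proves the claim.

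Hence $\bar b\in R_q$. But some counter argument of $\bar b$ is at least $f(s(v))$,
so (D) fails. Thus a finitary one-sided certificate exists iff the machine is
bounded.

\smallskip
4. For all $q$ and $i$, add
\begin{eqnarray*}
&& m(K,s(U),Z)\leftarrow q(K,0,\bar X),\ m(K,U,X_i).\\
&& m(K,U,s(Z))\leftarrow m(K,U,Z).
\end{eqnarray*}
If all reachable counter values are at most $B$, then~(\ref{eq:inv}) gives a
certificate for $\mu_m(k,u,z)=(B+1)u+z$. Conversely, suppose that a certificate
exists for $\mu_m(k,u,z)=\alpha k+\beta u+\gamma z+\delta$. The second clause forces
$\gamma\geq1$. The first clause with $Z=0$, together with~(\ref{eq:reach}), forces
$\beta>\gamma c_i$ for every reachable $(q,\bar c)$. So the machine is bounded. \qed
\end{proof}

By part~1, the size of the smallest one-sided certificate in LIN has no primitive
recursive bound, since a given certificate can be checked in primitive recursive
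time. Part~3 explains why we admit infinite formulae. For path orders they make the
problem decidable, and, as the unbounded machines show, they give certificates where
no finitary one-sided certificate exists for the same order and sets $W_p$. The
procedure of Theorem~\ref{th:main} still succeeds whenever a finitary one does
exist.

\section{Conclusion}
We have shown that, for the standard algebras, the search for inductive
interargument relations can be made complete and terminating once one side of the
inequalities is bounded. The earlier methods~\cite{DDV,Polytool,SDS} examine
relations of a form that is fixed beforehand or suggested by the required decrease.
Here a negative answer excludes all relations with the given bounded sides, whatever
their size.

The results also bear on the comparison made in~\cite{SDS}. Level mappings offer
arithmetic, but even linear ones cannot be searched for completely together with
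one-sided relations. Lexicographic path orders can. There are only finitely many of
them for a program, and the infinite disjunctions that they call for have finite
definitions.

Our procedure is an enumeration and has not been implemented. Totality of the
precedence cannot be dropped for general Horn problems, since constraint
satisfiability is undecidable for partial precedences~\cite{Endrullis}. We leave
open the case of path orders with multiset status, to which our description of
successors does not apply, and that of Knuth--Bendix orders with a functor of weight
zero.

\end{document}
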